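\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amsfonts}
\usepackage{amsthm}
\usepackage{array}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tm}{\tau_{\max}}

\begin{document}

\title{P-GADMM as Inexact ADMM: A Short Convergence Proof Under Bounded Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel Group-Based ADMM (P-GADMM) is an asynchronous form of the Alternating Direction Method of Multipliers (ADMM) for edge networks. For strongly convex objectives, Wei et al.\ bound the time-averaged squared error of its idealized form by $\mathcal{O}(1/T)+\mathcal{O}(\tm^2)$, where $\tm$ is the delay bound. This paper gives a short proof of that theorem. We regard every group, active or not, as solving the current synchronous subproblem with an error. The Lyapunov difference then follows from expanding one square, and the error is a sum of at most $\tm$ increments, apart from a start-up term. The bound holds along each realization of the active sets, covers all groups, and needs no restriction on the penalty parameter. We retain the bounded-increment hypothesis that the original proof uses but the original statement omits. A two-group example shows that the statement is false without it.
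\end{abstract}

\begin{IEEEkeywords}
ADMM, asynchronous optimization, bounded delay, consensus optimization, Lyapunov analysis.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{C}{onsensus} ADMM lets many clients train one model without pooling their data \cite{Boyd2011}. In its synchronous form, each round lasts as long as the slowest computation. P-GADMM, introduced by Wei, Zhang, Wang, Zhang, and Zhong \cite{Wei2026}, places clients of similar speed in one group and lets the cloud proceed with the groups that are ready. The cost is that groups work with outdated primal and dual variables.

The main theorem of \cite{Wei2026}, Theorem~3 there, quantifies this cost. When the group objectives are strongly convex and the subproblems are solved exactly, the squared error of the active groups, averaged over $T$ iterations, is $\mathcal{O}(1/T)+\mathcal{O}(\tm^2)$. The proof splits a Lyapunov function into primal and dual parts and estimates them separately. The remaining terms are removed by a zero-sum identity, an expectation over the active set, and a smallness condition on the penalty parameter $\rho$. The proof also takes the increments of the iterates to be bounded, although this is not among the listed assumptions.

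In this paper, we keep the two parts together and measure the error of a group in the subproblem that synchronous ADMM would solve. With these choices, no remaining terms appear. Our contributions are the following:

\begin{enumerate}
\item We prove the theorem with explicit constants from one identity and one descent inequality. The argument needs no separate primal estimate, no sampling model, and no condition on $\rho$. It also bounds the error of the inactive groups and includes the case $\tm=0$.

\item We determine the role of the boundedness hypothesis. Let $\sigma$ be the smallest strong convexity modulus of the weighted group objectives. Without the hypothesis, the iterates can diverge whenever $\rho(\tm-1)>2\sigma$. If $4\rho\tm\le\sigma$, the hypothesis is unnecessary and the error neighborhood disappears.
\end{enumerate}

Section~\ref{sec:related_work} credits the earlier ideas that we use. Sections~\ref{sec:system_model} and~\ref{sec:algorithm} recall the problem and the algorithm. The whole proof of the theorem is in Section~\ref{sec:convergence}. Section~\ref{sec:extensions} examines its hypotheses, and Section~\ref{sec:conclusion} closes with a summary.

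\section{Related Work}
\label{sec:related_work}

\subsection{Exact and Inexact ADMM}

Our Lyapunov function, which is also that of \cite{Wei2026}, is the classical one for ADMM \cite[Appendix~A]{Boyd2011}. Writing it as a single squared norm comes from the Douglas--Rachford interpretation of ADMM \cite{Eckstein1992}. The underlying orthogonality between consensus vectors and zero-sum multipliers is the basis of Spingarn's method of partial inverses \cite{Spingarn1983}. Eckstein and Yao \cite{Eckstein2016} measure the inexactness of an ADMM step by a subgradient of the subproblem objective, as we do. Lemma~\ref{lemma:descent} is an estimate of this known type, and we prove it in full.

\subsection{Asynchronous Optimization}

Mania et al.\ \cite{Mania2017} simplified the analysis of asynchronous stochastic methods by treating them as serial methods with perturbed inputs. We take the same view. ADMM with bounded delay was studied by Zhang and Kwok \cite{Zhang2014} and by Chang et al.\ \cite{Chang2016}. From the latter we take the observation that an idle worker still satisfies its last optimality condition. The closest earlier scheme is in \cite[Section~IV]{Chang2016}, where the master updates all dual variables and convergence is shown for strongly convex objectives with $\rho$ small relative to the delay. Proposition~\ref{prop:small} is a counterpart of that result for P-GADMM.

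A later paper by the authors of \cite{Wei2026} bounds a stationarity and consensus residual for a windowed variant with smooth objectives \cite{Wei2026WQ}. In that variant every group updates once per iteration and uses its current dual variable, so the analysis does not cover the theorem considered here.

\section{System Model and Problem Formulation}
\label{sec:system_model}

There are $M$ clients in $G$ fixed groups. Group $g$ has $m_g$ clients and a differentiable objective $F_g$ of a model in $\mathbb{R}^d$. How the groups are formed does not matter for the analysis. With $h_g=(m_g/M)F_g$, the problem is
\begin{equation}
\min_{w,\{w_g\}}\ \sum_{g=1}^G h_g(w_g)
\quad\text{subject to}\quad w_g=w\ \text{ for all } g.
\label{eq:problem}
\end{equation}
Table~\ref{tab:notations} lists the notation. Unless indicated otherwise, a sum over $g$ runs over all $G$ groups.

\begin{table}[!t]
\centering
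\caption{Notation}
\label{tab:notations}
\footnotesize
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning} \\
\midrule
$w^k$, $w_g^k$, $\lambda_g^k$ & global, group, and dual variables \\
$v^k$, $x_g^k$, $y_g^k$ & their deviations from the saddle point \\
$A(k)$ & groups that are active at iteration $k$ \\
$N_g$ & first iteration at which group $g$ is active \\
$d_g(k)$, $\tau_g(k)$ & cached index and staleness $k-d_g(k)$ \\
$\sigma_g$, $\sigma$ & strong convexity modulus of $h_g$, and $\min_g\sigma_g$ \\
$\delta_g^k$ & residual in the synchronous subproblem \\
\bottomrule
\end{tabular}
\end{table}

\section{The P-GADMM Algorithm}
\label{sec:algorithm}

We recall the idealized algorithm analyzed in \cite{Wei2026}. Fix $\rho>0$ and an integer $\tm\ge0$. The initial models $w^0$ and $w_g^0$ are arbitrary, and the dual variables and cached indices start at zero. Iteration $k\ge0$ has an active set $A(k)\subseteq\{1,\dots,G\}$ and three steps.

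\subsection{Step 1: Group Update}

An active group resets its cached index to $k$ if that index is more than $\tm$ iterations old. Let $d_g(k)$ be the index after this check. The group then computes
\begin{equation}
w_g^{k+1}=\arg\min_u\Big[h_g(u)+\langle\lambda_g^{d_g(k)},u\rangle
+\frac{\rho}{2}\|u-w^{d_g(k)}\|^2\Big].
\label{eq:group}
\end{equation}
An inactive group changes neither its model nor its cached index.

\subsection{Step 2: Global Update}

The cloud forms
\begin{equation}
w^{k+1}=\frac1G\sum_g\Big(w_g^{k+1}+\frac1\rho\lambda_g^k\Big).
\label{eq:global}
\end{equation}

\subsection{Step 3: Dual Update}

For all groups, including the inactive ones, the cloud sets
\begin{equation}
\lambda_g^{k+1}=\lambda_g^k+\rho(w_g^{k+1}-w^{k+1}).
\label{eq:dual}
\end{equation}
Summing \eqref{eq:dual} over $g$ and using \eqref{eq:global} shows that $\sum_g\lambda_g^k=0$ for every $k$.

\section{Convergence Analysis}
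\label{sec:convergence}

We first compute the residual of each group in the synchronous subproblem. We then bound the Lyapunov difference in terms of these residuals and sum over the iterations.

\subsection{Preliminaries}

The first three assumptions are those listed in \cite{Wei2026}.

\begin{assumption}[Strong Convexity]
\label{assu:convex}
Each $F_g$ is $\mu_g$-strongly convex with $\mu_g>0$. Thus, with $\sigma_g=m_g\mu_g/M$,
\[
\langle\nabla h_g(a)-\nabla h_g(b),a-b\rangle\ge\sigma_g\|a-b\|^2
\quad\text{for all } a,b.
\]
\end{assumption}

\begin{assumption}[Saddle Point]
\label{assu:saddle}
There are $w^*$ and $\{\lambda_g^*\}$ such that $\nabla h_g(w^*)+\lambda_g^*=0$ for all $g$ and $\sum_g\lambda_g^*=0$.
\end{assumption}

\begin{assumption}[Bounded Delay]
\label{assu:delay}
Every group $g$ satisfies $\tau_g(k)=k-d_g(k)\le\tm$ at every iteration $k$.
\end{assumption}

The fourth is introduced, with the same constants, in the course of the original proof \cite[Section~V-F]{Wei2026}. Proposition~\ref{prop:diverge} shows that it cannot be omitted.

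\begin{assumption}[Bounded Increments]
\label{assu:increments}
There are constants $D$ and $D_\lambda$ such that $\|w^{k+1}-w^k\|^2\le D$ and $\|\lambda_g^{k+1}-\lambda_g^k\|^2\le D_\lambda$ for all $g$ and $k$.
\end{assumption}

We write $\sigma=\min_g\sigma_g$ and
\[
x_g^k=w_g^k-w^*,\qquad y_g^k=\lambda_g^k-\lambda_g^*,\qquad v^k=w^k-w^*.
\]

\subsection{Perturbed Optimality Condition}

For every group, define the residual
\begin{equation}
\delta_g^k=\nabla h_g(w_g^{k+1})+\rho w_g^{k+1}+z_g^k,
\qquad z_g^k=\lambda_g^k-\rho w^k.
\label{eq:residual}
\end{equation}
Synchronous ADMM would make it zero. Let $N_g$ be the first iteration at which group $g$ is active, and let $r_g=\nabla h_g(w_g^0)+\rho w_g^0+z_g^0$ be the residual of its initial model.

\begin{lemma}[Residual Identity]
\label{lemma:residual}
For all $g$ and $k$,
\begin{equation}
\delta_g^k=z_g^k-z_g^{d_g(k)}+\mathbf{1}_{\{k<N_g\}}\,r_g.
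\label{eq:identity}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first-order condition of \eqref{eq:group} is
\[
\nabla h_g(w_g^{k+1})+\rho w_g^{k+1}+z_g^{d_g(k)}=0.
\]
Its left-hand side does not change while the group is inactive. It therefore equals $0$ for all $k\ge N_g$ and $r_g$ for $k<N_g$. Subtracting it from \eqref{eq:residual} gives \eqref{eq:identity}.
\end{IEEEproof}

\subsection{Lyapunov Difference}

Since $\sum_g y_g^k=0$, the usual Lyapunov function has two forms:
\begin{equation}
V^k=\sum_g\Big(\frac1\rho\|y_g^k\|^2+\rho\|v^k\|^2\Big)
=\frac1\rho\sum_g\|y_g^k+\rho v^k\|^2.
\label{eq:lyapunov}
\end{equation}

\begin{lemma}[Descent]
\label{lemma:descent}
Under Assumptions~\ref{assu:convex} and~\ref{assu:saddle},
\begin{equation}
V^{k+1}-V^k\le\sum_g\Big(\frac{1}{\sigma_g}\|\delta_g^k\|^2-\sigma_g\|x_g^{k+1}\|^2\Big).
\label{eq:descent}
\end{equation}
\end{lemma}

\begin{IEEEproof}
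By \eqref{eq:dual}, $y_g^{k+1}+\rho v^{k+1}=y_g^k+\rho x_g^{k+1}$. Use the second form in \eqref{eq:lyapunov} for $V^{k+1}$ and the first for $V^k$. Since $\|a\|^2-\|b\|^2\le2\langle a-b,a\rangle$, we get
\begin{align*}
V^{k+1}-V^k
&=\sum_g\big(2\langle y_g^k,x_g^{k+1}\rangle+\rho\|x_g^{k+1}\|^2-\rho\|v^k\|^2\big)\\
&\le\sum_g2\big\langle y_g^k+\rho(x_g^{k+1}-v^k),\,x_g^{k+1}\big\rangle.
\end{align*}
By \eqref{eq:residual} and Assumption~\ref{assu:saddle},
\[
y_g^k+\rho(x_g^{k+1}-v^k)=\delta_g^k-\big(\nabla h_g(w_g^{k+1})-\nabla h_g(w^*)\big).
\]
Strong convexity and Young's inequality now bound the $g$th summand by
\[
2\langle\delta_g^k,x_g^{k+1}\rangle-2\sigma_g\|x_g^{k+1}\|^2
\le\frac{1}{\sigma_g}\|\delta_g^k\|^2-\sigma_g\|x_g^{k+1}\|^2,
\]
as required.
\end{IEEEproof}

\subsection{Final Convergence Theorem}

Denote the accumulated error of all groups by
\[
S_T=\sum_{k=0}^{T-1}\sum_g\|w_g^{k+1}-w^*\|^2,
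\]
and define the constants
\[
B=\sqrt{D_\lambda}+\rho\sqrt D,\quad
K=\sum_g\frac{2B^2}{\sigma_g},\quad
R=\sum_g\frac{2\|r_g\|^2}{\sigma_g}.
\]

\begin{theorem}[Convergence Under Bounded Delay]
\label{thm:main}
Under Assumptions~\ref{assu:convex}--\ref{assu:increments}, for every $\rho>0$ and $T\ge1$,
\begin{equation}
\frac{S_T}{T}\le\frac{V^0+(\tm+1)R}{\sigma T}+\frac K\sigma\,\tm^2.
\label{eq:main}
\end{equation}
In particular, if the active sets are random and the assumptions hold almost surely, then
\begin{equation}
\frac1T\sum_{k=0}^{T-1}\mathbb{E}\bigg[\sum_{g\in A(k)}\|w_g^{k+1}-w^*\|^2\bigg]
\le\frac{\mathcal{O}(1)}{T}+\mathcal{O}(\tm^2),
\label{eq:expected}
\end{equation}
and the upper limit of the left-hand side as $T\to\infty$ is at most $K\tm^2/\sigma$.
\end{theorem}

\begin{IEEEproof}
Sum \eqref{eq:descent} over $k<T$ and drop $V^T\ge0$. Inserting \eqref{eq:identity} and using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ gives
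\begin{equation}
\sigma S_T\le V^0+\sum_g\frac{2}{\sigma_g}\Big(N_g\|r_g\|^2+\sum_{k<T}\|z_g^k-z_g^{d_g(k)}\|^2\Big).
\label{eq:sum}
\end{equation}
Each increment of $z_g$ has norm at most $B$, so
\[
\|z_g^k-z_g^{d_g(k)}\|\le B\tau_g(k)\le B\tm.
\]
Also $N_g\le\tm+1$, because $\tau_g(k)=k$ for $k<N_g$. This proves \eqref{eq:main}. Discarding the inactive groups and taking expectations gives the other two claims. Since $\tm/T\le\tm^2$, the constants in \eqref{eq:expected} can be taken as $(V^0+R)/\sigma$ and $(K+R)/\sigma$.
\end{IEEEproof}

\noindent\textit{Remark on the original proof.}
In \cite{Wei2026}, the term $\rho\|x_g^{k+1}\|^2$ is absorbed by strong convexity, which requires $\rho<\sigma$. Here it combines with $-\rho\|v^k\|^2$ to give the penalty term already present in $\delta_g^k$. Summing over all groups also avoids two steps that are not justified as written there. Equation~(23) of \cite{Wei2026} omits the dual changes of the inactive groups, and equation~(36) averages over $A(k)$ as though the new iterates did not depend on it.

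\noindent\textit{Remark on the constants.}
The original proof replaces $(\tm+1)^2$ by a multiple of $\tm^2$. This requires $\tm\ge1$, and the smallest multiple valid for all such delays is $4$. The resulting coefficient of $\tm^2$ is $8Q/(\sigma-\rho)$, where $Q=(D_\lambda+\rho^2D)\sum_g\sigma_g^{-1}$. The coefficient in \eqref{eq:main} is at most $4Q/\sigma$. The term $R$ accounts for groups that have not yet replaced their initial model. By \eqref{eq:sum}, it can be deleted when all groups are active at $k=0$.

\section{Counterexample and Extensions}
\label{sec:extensions}

The proof of Theorem~\ref{thm:main} does not depend on this section. We show that Assumption~\ref{assu:increments} is needed in general. We then draw two further conclusions from \eqref{eq:sum}, which was derived from Assumptions~\ref{assu:convex} and~\ref{assu:saddle} alone.

\subsection{Divergence Without Bounded Increments}

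\begin{proposition}[Divergence]
\label{prop:diverge}
Whenever $\rho(\tm-1)>2\sigma>0$, there is an instance with $\sigma_g=\sigma$ that satisfies Assumptions~\ref{assu:convex}--\ref{assu:delay}, in which all groups are always active and $S_T/T\to\infty$.
\end{proposition}

\begin{IEEEproof}
Take $G=2$, $d=1$, zero initial values, and
\[
h_1(u)=\frac\sigma2(u-1)^2,\qquad h_2(u)=\frac\sigma2(u+1)^2.
\]
Then $w^*=0$ and $\lambda_1^*=-\lambda_2^*=\sigma$. With both groups always active and $n=\tm+1$, the reset rule gives $d_g(k)=n\lfloor k/n\rfloor$, so Assumption~\ref{assu:delay} holds. By symmetry, $w^k=0$ for all $k$. Hence \eqref{eq:group} and \eqref{eq:dual} give
\[
w_1^{k+1}=-\frac{y_1^{d_1(k)}}{\sigma+\rho},\qquad
y_1^{(j+1)n}=\Big(1-\frac{n\rho}{\sigma+\rho}\Big)y_1^{jn}.
\]
The factor in parentheses is less than $-1$, and $y_1^0=-\sigma\ne0$. Thus $|w_1^k|$ grows exponentially.
\end{IEEEproof}

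For example, $\sigma=2$, $\rho=1$, and $\tm=8$ give $w_1^{k+1}=\frac23(-2)^{\lfloor k/9\rfloor}$. So \eqref{eq:expected} is false under Assumptions~\ref{assu:convex}--\ref{assu:delay} alone, even with $\rho<\sigma$ and full participation.

\subsection{Small Penalty Parameters}

For a smaller penalty, no boundedness hypothesis is required. By Proposition~\ref{prop:diverge}, the following condition is sharp up to a constant factor when $\tm\ge2$.

\begin{proposition}[Exact Convergence]
\label{prop:small}
If Assumptions~\ref{assu:convex}--\ref{assu:delay} hold and $4\rho\tm\le\sigma$, then for all $T$,
\[
S_T\le2(\tm+1)(V^0+R)/\sigma.
\]
\end{proposition}

\begin{IEEEproof}
The dual increments sum to zero over $g$, so reversing the sign of $w^{j+1}-w^j$ in $z_g^{j+1}-z_g^j$ preserves the sum of squares. By \eqref{eq:dual}, this gives
\[
\sum_g\|z_g^{j+1}-z_g^j\|^2=\rho^2\sum_g\|x_g^{j+1}-v^j\|^2.
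\]
For $j\ge1$, $v^j$ is the mean of the $x_g^j$, so $G\|v^j\|^2\le\sum_g\|x_g^j\|^2$. Also $\rho G\|v^0\|^2\le V^0$. The sum of the displayed quantity over $j<T$ is therefore at most $4\rho^2S_T+2\rho V^0$.

We now count as in \cite[Lemma~2]{Chang2016}. Each difference $z_g^k-z_g^{d_g(k)}$ consists of at most $\tm$ increments, and each increment occurs for at most $\tm$ values of $k$. By the Cauchy--Schwarz inequality and \eqref{eq:sum},
\begin{align*}
\sigma S_T&\le V^0+(\tm+1)R+\frac{2\tm^2}{\sigma}(4\rho^2S_T+2\rho V^0)\\
&\le(\tm+1)(V^0+R)+\frac\sigma2S_T.
\end{align*}
Rearranging proves the claim.
\end{IEEEproof}

\subsection{Randomly Selected Groups}

Assumption~\ref{assu:delay} concerns all groups, whereas the reset rule enforces it only for the active ones. If the active sets are sampled afresh at each iteration, a group can stay idle for arbitrarily long. The bound \eqref{eq:expected} holds in this setting too, over the range $\tm\ge1$ that the original argument addresses.

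\begin{proposition}[Random Activation]
\label{prop:random}
Let Assumptions~\ref{assu:convex}, \ref{assu:saddle}, and~\ref{assu:increments} hold, let $\tm\ge1$, and require $\tau_g(k)\le\tm$ only for $g\in A(k)$. Suppose that, given the earlier active sets, each group belongs to $A(k)$ with probability at least $p>0$. Then
\[
\frac{\mathbb{E}[S_T]}{T}\le\frac{V^0+R/p}{\sigma T}+\frac{2K}{\sigma p^2}\,\tm^2.
\]
\end{proposition}

\begin{IEEEproof}
Fix $g$ and $k$, and let $a\ge0$ be the number of consecutive iterations $k,k-1,\dots$ at which $g$ is inactive. Then $\tau_g(k)\le\tm+a\le\tm(1+a)$. Both $\Pr(a\ge n)$ and $\Pr(N_g\ge n)$ are at most $(1-p)^n$. Hence $\mathbb{E}[N_g]\le1/p$ and
\[
\mathbb{E}[(1+a)^2]\le\sum_{n\ge0}(2n+1)(1-p)^n\le\frac{2}{p^2}.
\]
Insert $\|z_g^k-z_g^{d_g(k)}\|\le B\tau_g(k)$ into \eqref{eq:sum} and take expectations.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

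Idealized P-GADMM is synchronous ADMM with a residual. After the first update of a group, that residual equals the change in $\lambda_g-\rho w$ since the group last refreshed its cache. This identity and one expansion of the classical Lyapunov function give the $\mathcal{O}(1/T)+\mathcal{O}(\tm^2)$ bound of \cite{Wei2026} for every penalty parameter. The bounded-increment hypothesis is needed in general and can be removed when $4\rho\tm\le\sigma$. Like the original theorem, these results concern exact group updates and do not cover the stochastic gradient implementation.

\begin{thebibliography}{9}

\bibitem{Boyd2011}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol.~3, no.~1, pp.~1--122, 2011.

\bibitem{Wei2026}
G.~Wei, Q.~Zhang, H.~Wang, Y.~Zhang, and X.~Zhong, ``P-GADMM: Parallel group-based ADMM for asynchronous optimization in heterogeneous edge networks,'' arXiv:2609.20006, 2026.

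\bibitem{Eckstein1992}
J.~Eckstein and D.~P. Bertsekas, ``On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.}, vol.~55, pp.~293--318, 1992.

\bibitem{Spingarn1983}
J.~E. Spingarn, ``Partial inverse of a monotone operator,'' \emph{Appl. Math. Optim.}, vol.~10, pp.~247--265, 1983.

\bibitem{Eckstein2016}
J.~Eckstein and W.~Yao, ``Approximate versions of the alternating direction method of multipliers,'' Optimization Online, preprint 5276, 2016.

\bibitem{Mania2017}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, pp.~2202--2229, 2017.

\bibitem{Zhang2014}
R.~Zhang and J.~T. Kwok, ``Asynchronous distributed ADMM for consensus optimization,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2014.

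\bibitem{Chang2016}
T.-H. Chang, M.~Hong, W.-C. Liao, and X.~Wang, ``Asynchronous distributed ADMM for large-scale optimization---Part~I: Algorithm and convergence analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~64, no.~12, pp.~3118--3130, 2016, arXiv:1509.02597.

\bibitem{Wei2026WQ}
G.~Wei, Q.~Zhang, H.~Wang, Y.~Zhang, and X.~Zhong, ``Windowed and quantized group-based ADMM for distributed optimization in heterogeneous edge networks,'' arXiv:2609.37069, 2026.

\end{thebibliography}

\end{document}
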